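# Polynomial-Time Identification of Wide Mixtures of Multinomial Logits from Small Slates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of multinomial logits describes a population of $k$ user types choosing among $n$ items. When a slate of items is offered, a user of unobserved type picks one of them, with probability proportional to the weight that the type assigns to it. Recovering the mixture from such single choices is a long-standing problem, and efficient algorithms have been available only for $k\le 2$. We solve it for every polynomial number of types, in the smoothed setting where the weights are arbitrary up to an inverse-polynomial random perturbation. For each fixed $q$, slates of size $2q+2$ suffice to recover all parameters in polynomial time for $k$ up to about $n^q/\log^2 n$. In particular, slates of four items identify almost linearly many types. Our approach views the choice probabilities as the gradient of a shallow neural network, and has a parallel in the identification of such networks from second order information. First, we obtain ratios of weights as the points at which one neuron drops out of a matrix pencil. Next, we find the mixing proportions from a linear system and refine all parameters by a local iteration.

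## 1 Introduction

The multinomial logit (MNL) is the basic model of discrete choice [14], and it underlies much of preference learning. A single MNL treats the population as homogeneous, so applications rely on mixtures [20], which can approximate every random utility model [16]. The usual data are *single choices*: a slate is shown, one item is selected, and the next observation comes from a different user. In practice, mixtures are fitted to such data by non-convex heuristics. It is therefore natural to ask whether the parameters can be identified with polynomially many observations and operations.

The available answers stop at two components. Chierichetti, Kumar and Tomkins [7] learn a uniform mixture of two MNLs, and point to more components as a challenge. Tang [19] treats non-uniform mixtures of two MNLs, and lists learning more than two as an open problem. As he observes, the low-rank moments on which other mixture algorithms rely are not available here. To our knowledge, no polynomial-time recovery guarantee was known even for three components with random weights.

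**Main contributions.** We give such a guarantee for any polynomial number of components. The probability that item $a$ is chosen from a slate $S\subseteq[n]$ containing it is

$$p(a\mid S):=\sum_{j=1}^k \pi_j\,\frac{w_{ja}}{w_j(S)},\qquad w_j(S):=\sum_{i\in S}w_{ji},\tag{1}$$

where $w_1,\dots,w_k$ are positive weight vectors and $\pi$ is the vector of mixing proportions. By a classical identity [15],

$$p(a\mid S)=\partial_aF(\mathbf 1_S),\qquad F(x):=\sum_{j=1}^k\pi_j\log\langle w_j,x\rangle .$$

Thus $p$ is the gradient of a shallow network with one neuron per user type.

Fornasier, Klock, Mondelli and Rauchensteiner [8] identify shallow networks that have many more neurons than inputs. Their key idea is that all Hessians of the network are combinations of the same few matrices $w_j\otimes w_j$, one per neuron. The weights can then be extracted from this matrix space before any other parameter is known. A similar structure appears in (1), although the network is only observed at sparse Boolean inputs, where numerical differentiation is impossible. We work with tables of choice probabilities, which are combinations of the same few Cauchy matrices. This leads to the following result.

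**Theorem 1 (Informal).** *Fix $q\ge1$ and let $k\log^2n=o(n^q)$. Suppose that the weights lie in $[1,\operatorname{poly}(n)]$ and carry independent perturbations of size $1/\operatorname{poly}(n)$, and that all proportions are at least $1/\operatorname{poly}(n)$. Then, with high probability, one can recover $k$ exactly, and all weights and proportions to accuracy $\epsilon$, from $\operatorname{poly}(n)/\epsilon^2$ single choices on slates of size $2q+2$, in time $\operatorname{poly}(n)/\epsilon^2$.*

The slates are fixed in advance, and the recovered model is accurate on all slates of all sizes. Up to logarithmic factors, only $O(nk^2)$ distinct slates are used and only $O(k^{1/q})$ items need to be perturbed. The slate size is within a factor two of what parameter counting requires. Some genericity assumption is necessary, since (1) is not identifiable in the worst case (cf. Section 2).

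**Related work.** The algorithm of [7] uses exact choice probabilities on slates of sizes two and three. The one of [19] works from samples, but it assumes a known mixing proportion and an unproved identifiability condition, and it uses slates of size $n-1$ and $n$. Generic identifiability of two-component mixtures is proved in [19, 21]. For a single MNL, query-optimal learning on all slates was obtained recently in [5]. Algorithms for general random utility models need slates of size about $\sqrt n$ and superpolynomially many queries [6].

Guarantees for more components use richer data, namely several comparisons or choices by the same user [17, 11], or complete rankings [22]. Such data give several views of one hidden type, which is what moment methods require. A single choice gives only one.

On the network side, the use of the span of Hessians goes back to [9], and [8] extends it to almost quadratically many neurons. We take from [8] the shallow-network viewpoint, and our pipeline has a similar order: weights, then a linear system, then local refinement. Our perturbation model is the bounded-density version [2] of smoothed analysis [18].

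**Technical tools and innovations.** *Separation of the components:* Cauchy matrices have logarithmic numerical rank, by a rational approximation argument going back to Zolotarev (see [1]). We combine this with the grouping of coordinates and the leave-one-out conditioning used in smoothed tensor decomposition [3]. The required anti-concentration follows from a mixed derivative, in the spirit of sublevel set estimates [4].

*Weight identification:* Reading components off a matrix pencil is classical [12]. So is the use of left and right null vectors to recognize the true eigenvalues of a singular pencil [10, 13]. However, our components have no exact rank and no spectral gap, and their ranges may almost coincide. Several of them can therefore cancel and create a false eigenvalue. Our main new ingredient excludes this. We show that approximate null vectors of a random matrix nearly annihilate its derivative with respect to every random parameter. Euler's identity then implies that they nearly annihilate each summand of the pencil separately.

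**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the operator norm. For a matrix $A$, let $A^{+}$ be its pseudoinverse, $s_{\min}(A)$ its smallest singular value, and $A^{\odot t}$ its entrywise $t$-th power. A *$\tau$-null pair* of $A$ is a pair of unit vectors $(\alpha,\beta)$ with $\|A\alpha\|\le\tau$ and $\|\beta^\top A\|\le\tau$. Logarithms are natural unless a base is shown. Running times count real arithmetic operations, with the singular value decomposition as a polynomial-time primitive.

## 2 Choice model and main result

Fix integers $q,b\ge1$ and a failure probability $\delta\in(0,1)$. We make the following assumptions on (1). The numbers $L,\pi_*,\rho$ are known, whereas $k$ need not be.

- **(M1)** All weights lie in $[1,L]$, where $L\ge2$, and $\pi_j\ge\pi_*>0$ for all $j$.
- **(M2)** There is a known set $R\subseteq[n]$ of $4qb+2$ reference items, labelled so that $1,2\in R$. The weights $w_{ji}$ with $j\in[k]$, $i\in R$ are independent random variables with densities bounded by $1/\rho$. Their laws may be different and unknown. All other parameters are arbitrary and fixed.
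- **(M3)** With $N:=b^q$ and $\Gamma:=\max\{1000,\,n,\,N,\,L,\,1/\rho,\,1/\pi_*,\,1/\delta\}$, we have
$$N\ge 2500\,q\,k\log L\,\log\Gamma .$$

Assumption (M2) holds if uniform noise on $[0,\rho]$ is added to adversarial weights, or to their logarithms. The types may even coincide before the perturbation. If items outside $R$ are independently perturbed as well, we condition on their weights. We access the model as follows.

- **(G1)** Offering a slate $S$ returns one item drawn from $p(\cdot\mid S)$, independently of all other draws.

Since (1) is invariant under rescaling each $w_j$, the target is $\theta^*:=(\pi,v)$, where $v_j:=w_j/w_{j1}$.

> **Algorithm 1: Mixture reconstruction**
>
> **Input:** access as in (G1), accuracy $\epsilon$, number of repetitions $T$.
>
> 1. For each frame (Definition 1), offer each of its slates $T$ times and record the frequencies. Use fresh draws for each frame.
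> 2. Compute weights $\hat v$ by Algorithm 2 (Section 3 and Appendix A).
> 3. Compute proportions $\hat\pi$ by the least-squares step (6).
> 4. Run $\lceil\log_2(1/\epsilon)\rceil$ steps of (7) from $(\hat\pi,\hat v)$, and rescale the proportions to sum to one.
>
> **Output:** the resulting parameters $(\tilde\pi,\tilde v)$.

**Theorem 2 (Main result on mixture reconstruction).** *Assume (M1)–(M3) and (G1), and let $\epsilon\in(0,1)$. With $T$ as in (12), Algorithm 1 uses at most $4nN^2$ distinct slates, all of size $2q+2$. Its sample size and running time are at most $\Gamma^{O(q)}\epsilon^{-2}$. With probability at least $1-\delta$ over the weights and the choices, it returns exactly $k$ components which, after relabelling, satisfy*

$$\|\tilde\pi-\pi\|_1\le\epsilon,\qquad \max_{j,i}\Big|\frac{\tilde v_{ji}}{v_{ji}}-1\Big|\le\epsilon,\qquad \max_{\emptyset\ne S\subseteq[n]}\|\tilde p(\cdot\mid S)-p(\cdot\mid S)\|_1\le\epsilon .$$

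*Here $\tilde p$ is the mixture with parameters $(\tilde\pi,\tilde v)$.*

The proof, in Appendix D, combines Theorem 3, Proposition 1 and Theorem 4 below. Taking $b=\lfloor (n-2)/(4q)\rfloor$ gives Theorem 1. Taking $b$ as small as (M3) allows gives $N=O(k\log L\log\Gamma)$ for fixed $q$, and hence the counts of slates and perturbed items stated in the introduction.

Control over the slates is not essential. Suppose that each observation comes with a uniformly random slate of size $2q+2$. Every slate we need then appears with probability at least $n^{-2q-2}$, and it is needed at most $4nT$ times. By a Chernoff bound, $\Gamma^{O(q)}\epsilon^{-2}$ observations contain all the required draws with probability $1-\delta$.

Let us comment on the assumptions. An item of relative weight $1/L$, or a type of mass $\pi_*$, is not seen at all in much fewer than $L$, respectively $1/\pi_*$, draws. Slates of size at most $s$ provide at most $\sum_{t=2}^s(t-1)\binom nt\le n^s$ independent numbers, against $kn-1$ parameters. So, for large $n$ and $k=n^{q-o(1)}$, one needs $s\ge q+1$.

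Finally, (M2) cannot simply be dropped, however large $n$ is. Write $(X-1)(Y-1)(X-Y)^2=\sum_{x,y}\nu_{xy}X^xY^y$. The signed measure $\nu$ annihilates all functions of the forms $f(x)$, $f(y)$, $f(x+y)$ and $xf(x+y)$. Every choice probability of the MNL with weights $(1+x,1+y,1,\dots,1)$ is a sum of such functions. Hence the normalized positive and negative parts of $\nu$ are two different mixtures, with weights in $[1,4]$, that agree on every slate.

## 3 Identification of the weights

We recover the ratios $w_{jc}/w_{ja}$ for the pairs $(a,c)$ in

$$\mathcal P:=\{(1,c):2\le c\le n\}\cup\{(2,c):3\le c\le n\}.$$

**Definition 1 (Frames).** A *frame* for $(a,c)$ is a list of disjoint blocks $B_1,\dots,B_{2q}\subseteq R\setminus\{a,c\}$, each of size $b$. Its slates are

$$S_{IJ}:=\{a,c\}\cup I\cup J,\qquad I\in B_1\times\dots\times B_q,\quad J\in B_{q+1}\times\dots\times B_{2q},$$

where tuples are read as sets. For each pair in $\mathcal P$ we fix a *first* and a *second* frame, whose $4q$ blocks are pairwise disjoint.

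There are fewer than $4n$ frames. For a given frame, define the $N\times N$ matrices

$$M_a(I,J):=p(a\mid S_{IJ}),\qquad M_c(I,J):=p(c\mid S_{IJ}),\qquad C_j(I,J):=\frac1{w_j(S_{IJ})},$$

and let $\widehat M_a,\widehat M_c$ be the empirical versions of the first two. With $K_j:=\pi_jw_{ja}C_j$ and $\lambda_j:=w_{jc}/w_{ja}\in[1/L,L]$, we have

$$M_a=\sum_{j}K_j,\qquad M_c=\sum_j\lambda_jK_j,\qquad H(\lambda):=M_c-\lambda M_a=\sum_j(\lambda_j-\lambda)K_j.\tag{2}$$

These tables play the role of the Hessians in [8]. For $q=1$, their double differences are mixed second differences of $\partial_aF$ and $\partial_cF$ with unit steps. They lie exactly in $\operatorname{span}\{C_1,\dots,C_k\}$, so the large step causes no bias. Moreover, neuron $j$ disappears from $H(\lambda)$ precisely at $\lambda=\lambda_j$. To detect this, we need directions that see neuron $j$ and no other. From now on,

$$\sigma:=\Gamma^{-32q}.$$

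**Definition 2 (Separating frames).** A frame is *separating* if, for each $j\in[k]$, there are unit vectors $\alpha,\beta\in\mathbb R^N$ such that

- **(A1)** $|\beta^\top K_j\alpha|\ge\sigma$;
- **(A2)** $(\alpha,\beta)$ is a $\sigma^{29}$-null pair of both $C_\ell$ and $C_\ell^{\odot2}$, for every $\ell\ne j$.

Such vectors form an approximate null pair of $H(\lambda_j)$ on which $M_a$ does not vanish. This suggests the following test. Take a singular value decomposition of $\widehat H(\lambda):=\widehat M_c-\lambda\widehat M_a$. Let $P$ and $Q$ be the orthogonal projections onto the left and right singular vectors whose singular values are at most $\tau$. We say that $\lambda$ *passes at level $\tau$* if

$$\|P\,\widehat M_a\,Q\|\ge\sigma/2.\tag{3}$$

Scanning a grid in the first frame yields at most $N$ candidates, among which are approximations of all the $\lambda_j$. False candidates are removed by repeating the test in the second frame, whose block weights are independent of the candidates. This gives an unlabelled list of ratios for each pair. The lists are then matched through the identity

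$$\frac{w_{j2}}{w_{j1}}\cdot\frac{w_{jc}}{w_{j2}}=\frac{w_{jc}}{w_{j1}}.$$

The procedure is stated as Algorithm 2 in Appendix A, where we prove the following guarantee.

**Theorem 3 (Weight recovery).** *Assume (M1)–(M3) and (G1). With probability at least $1-3\delta/4$, the following hold.*

*(i) All frames are separating.*

*(ii) If in every frame*

$$\|\widehat M_a-M_a\|\le\sigma^{29}\quad\text{and}\quad\|\widehat M_c-M_c\|\le\sigma^{29},\tag{4}$$

*then Algorithm 2 returns exactly $k$ vectors. After relabelling, they satisfy $\hat v_{j1}=1$ and $\max_{j,i}|\hat v_{ji}-v_{ji}|\le\sigma^8$.*

## 4 Identification of the proportions and refinement

We keep $v_{j1}=1$ fixed and do not constrain the sum of the proportions, so that a parameter vector $\theta$ lies in $\mathbb R^{kn}$. Let $\Phi(\theta)$ list the entries of $M_1$ and $M_c$ in the first frames of the pairs $(1,c)$, $c\ge2$, computed from (1) with parameters $\theta$. Let $\hat y$ list the corresponding empirical frequencies, and set $\eta:=\|\hat y-\Phi(\theta^*)\|$.

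The vectors of Definition 2 also separate the derivatives of the neurons. In Lemma 6 we deduce that, if all frames are separating, then

$$s_{\min}\big(D\Phi(\theta^*)\big)\ge\sigma^3.\tag{5}$$

Both remaining steps rest on this bound.

### 4.1 Parameter initialization

The map $\Phi$ is linear in the proportions, say $\Phi(\pi,v)=\Psi(v)\pi$. We set

$$\hat\pi:=\Psi(\hat v)^{+}\hat y.\tag{6}$$

**Proposition 1 (Parameter initialization).** *Suppose that all frames are separating, that $\max_{j,i}|\hat v_{ji}-v_{ji}|\le\sigma^8$, and that $\eta\le\sigma^8$. Then $\|(\hat\pi,\hat v)-\theta^*\|\le\sigma^4$.*

The proof is in Appendix B.

### 4.2 Local convergence

Asking for more accuracy in Theorem 3 would increase the numerical rank of the $C_j$, and would make (M3) depend on $\epsilon$. We avoid this by a standard Gauss–Newton iteration with frozen Jacobian,

$$\theta^{(t+1)}=\theta^{(t)}-D\Phi(\theta^{(0)})^{+}\big(\Phi(\theta^{(t)})-\hat y\big).\tag{7}$$

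**Theorem 4 (Local convergence).** *Suppose that all frames are separating, that $\|\theta^{(0)}-\theta^*\|\le\sigma^4$, and that $\eta\le\sigma^8$. Then, for all $t\ge0$,*

$$\|\theta^{(t)}-\theta^*\|\le2^{-t}\sigma^4+4\eta/\sigma^3 .$$

The proof is in Appendix C.

## 5 Concluding remarks

We have shown that smoothed mixtures of polynomially many MNLs can be identified in polynomial time from single choices on slates of constant size. Earlier guarantees covered two components. Our constants and exponents are large and have not been optimized, so the result concerns complexity and makes no claim of practicality. In particular, (M3) excludes very small universes. It remains open whether slates of size three suffice for efficient recovery of many types, and whether the factor two between $2q+2$ and the counting bound can be removed.

## Appendix A. Proofs: Weight recovery

Throughout the appendices we use that $k$, $n$, $N$, $L$, $2q+2$, $1/\rho$, $1/\pi_*$ and $1/\delta$ are all at most $\Gamma$, that $\Gamma\ge1000$, and that $\sigma\le\Gamma^{-32}$. The matrices $K_j$, $M_a$ and $\widehat M_a$ have entries in $[0,1]$, and hence norm at most $N$.

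> **Algorithm 2: Weight recovery**
>
> **Input:** the empirical matrices of all frames.
>
> 1. For each $(a,c)\in\mathcal P$, test every point of $\sigma^{29}\mathbb Z\cap[0,L]$ at level $\sigma^{27}$ in the first frame. Among the points that pass, keep a maximal subset with pairwise distances greater than $\sigma^{25}$. Call its elements *candidates*.
> 2. Let $\Lambda_{ac}$ be the set of candidates that pass at level $\sigma^{22}$ in the second frame.
> 3. Choose a maximal subset $\Lambda\subseteq\Lambda_{12}$ with pairwise distances greater than $\sigma/2$.
> 4. For each $\lambda\in\Lambda$, form a vector with first entry $1$ and second entry $\lambda$. Its entry $c\ge3$ is $\nu$, where $(\mu,\nu)\in\Lambda_{2c}\times\Lambda_{1c}$ minimizes $|\lambda\mu-\nu|$. Report failure if a list is empty.
>
> **Output:** these vectors.

**Proof sketch of Theorem 3.** Lemmas 1 and 2 show that frames are separating. Lemma 3 shows that true ratios pass the test and that there are few candidates. Lemma 4 rules out false candidates, and Lemma 5 shows that the matching is unambiguous. Three general facts, Lemmas 7–9, are proved in Appendix E.

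**Lemma 1 (Numerical rank).** *Fix a frame, $j\in[k]$ and an integer $m\ge1$, and let $d:=m(\lfloor\log_2L\rfloor+1)$. There are subspaces $U_j,V_j\subseteq\mathbb R^N$ of dimension at most $2d$, depending only on $w_j$, with the following property. Any unit vectors $\alpha\perp V_j$ and $\beta\perp U_j$ form an $N9^{-m}$-null pair of both $C_j$ and $C_j^{\odot2}$.*

*Proof.* Write $C_j(I,J)=1/(x_I+y_J)$, where $x_I:=w_{ja}+w_j(I)$ and $y_J:=w_{jc}+w_j(J)$ lie in $[q+1,(q+1)L]$. For $0\le u\le\lfloor\log_2L\rfloor$ put $\xi_u:=2^u(q+1)$, and define

$$\chi(x):=\prod_u(x+\xi_u)^m,\qquad r(x):=\prod_u\Big(\frac{x-\xi_u}{x+\xi_u}\Big)^m,\qquad \varphi(x,y):=\frac{1-r(x)r(y)}{x+y}.$$

Every $x\in[q+1,(q+1)L]$ lies in some interval $[\xi_u,2\xi_u]$, so $|r(x)|\le3^{-m}$. Since $x_I+y_J\ge4$, it follows that

$$|\varphi(x_I,y_J)^t-C_j(I,J)^t|\le9^{-m},\qquad t=1,2.$$

The polynomial $\chi(x)\chi(y)(1-r(x)r(y))$ has degree at most $d$ in each variable. It vanishes on $y=-x$, because $r(x)r(-x)=1$, and so it is divisible by $x+y$. Thus $\chi(x)\chi(y)\varphi(x,y)$ is a polynomial of degree less than $d$ in each variable. Consequently, as functions of $y$, both $\varphi$ and $\varphi^2$ lie in the span of $y^e/\chi(y)^2$, $0\le e<2d$.

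Let $V_j$ be spanned by the $2d$ vectors $(y_J^e/\chi(y_J)^2)_J$, and define $U_j$ in the same way from the $x_I$. The matrix $(\varphi(x_I,y_J)^t)_{I,J}$ is annihilated by $\alpha$ on the right and by $\beta$ on the left. It differs from $C_j^{\odot t}$ by at most $N9^{-m}$ in norm. ∎

**Lemma 2 (Separation).** *With probability at least $1-\delta/4$, all frames are separating.*

*Proof.* Take $m:=\lceil929\,q\log\Gamma/\log9\rceil\le424\,q\log\Gamma$. Then $N9^{-m}\le\Gamma^{-928q}=\sigma^{29}$. Since $\lfloor\log_2L\rfloor+1\le2.9\log L$ for $L\ge2$, assumption (M3) gives $2kd\le N$.

Fix a frame and $j$, and condition on all $w_\ell$ with $\ell\ne j$. As $2(k-1)d<N$, there are unit vectors $\alpha\perp\sum_{\ell\ne j}V_\ell$ and $\beta\perp\sum_{\ell\ne j}U_\ell$. They satisfy (A2) by Lemma 1, and they do not depend on $w_j$.

Choose $I=(i_1,\dots,i_q)$ and $J=(i_{q+1},\dots,i_{2q})$ with $|\beta_I\alpha_J|\ge1/N$. Consider the following functions of $w_j$:

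$$G_0:=\beta^\top C_j\alpha,\qquad G_t:=\frac{\partial G_{t-1}}{\partial w_{ji_t}}=(-1)^t\,t!\sum_{I',J':\ i_1,\dots,i_t\in S_{I'J'}}\frac{\beta_{I'}\alpha_{J'}}{w_j(S_{I'J'})^{t+1}},\quad 1\le t\le 2q .$$

For $t=2q$ only the term $(I,J)$ remains. Hence

$$|G_{2q}|\ge N^{-1}\big((2q+2)L\big)^{-2q-1}\ge\Gamma^{-7q}.$$

As a function of $w_{ji_t}$ alone, $G_{t-1}$ is rational, with numerator and denominator of degree at most $2qN^2\le\Gamma^3$ and no pole in $[1,L]$. Lemma 7, applied conditionally on all other weights, gives

$$\mathbb P\big(|G_{t-1}|<\Gamma^{-12}|G_t|\big)\le8\Gamma^{-5}.$$

If none of these $2q$ events occurs, then $|G_0|\ge\Gamma^{-24q}|G_{2q}|\ge\Gamma^{-31q}$. In that case $|\beta^\top K_j\alpha|\ge\pi_*|G_0|\ge\sigma$, which is (A1).

There are at most $4\Gamma^3$ choices of a frame, $j$ and $t$. The total failure probability is thus at most $32\Gamma^{-2}\le\delta/4$. ∎

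**Lemma 3 (Properties of the test).** *Fix a frame and a level $\tau>0$.*

*(i) If $\lambda$ passes, then $\widehat H(\lambda)$ has a $\tau$-null pair with $|\beta^\top\widehat M_a\alpha|\ge\sigma/2$.*

*(ii) A set of passing points with pairwise distances greater than $4N\tau/\sigma$ has at most $N$ elements.*

*(iii) Suppose that the frame is separating, that (4) holds, and that $\tau\ge\sigma^{27}$. Then every $\lambda\in[0,L]$ within distance $\sigma^2\tau$ of some $\lambda_j$ passes.*

*Proof.* For (i), take the top right and left singular vectors of $P\widehat M_aQ$, which lie in the ranges of $Q$ and $P$. Statement (ii) follows from (i) and Lemma 8.

For (iii), let $\alpha,\beta$ be the vectors of Definition 2 for the index $j$. By (2), (A2), (4) and $\sigma^{29}\le\sigma^2\tau$,

$$\|\widehat H(\lambda)\alpha\|\le N\sigma^2\tau+L^2\sigma^{29}+(1+L)\sigma^{29}\le\Gamma^3\sigma^2\tau .$$

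Since $\|\widehat H(\lambda)\alpha\|\ge\tau\|\alpha-Q\alpha\|$, we get $\|\alpha-Q\alpha\|\le\Gamma^3\sigma^2$. In the same way, $\|\beta-P\beta\|\le\Gamma^3\sigma^2$.

By (A1), (A2) and (4), we have $|\beta^\top\widehat M_a\alpha|\ge\sigma-(L+1)\sigma^{29}$. Therefore

$$|\beta^\top P\widehat M_aQ\alpha|\ge\sigma-(L+1)\sigma^{29}-2N\Gamma^3\sigma^2\ge\sigma/2,$$

which gives (3). ∎

The next lemma is the central step. The null pair in its statement may depend on the random weights in any way.

**Lemma 4 (No cancellation).** *Fix a frame, a number $\lambda\in[0,L]$, and the weights of all items outside the blocks of the frame. With probability at least $1-\Gamma^9\sigma$ over the weights in the blocks, every $2\sigma^{22}$-null pair of $H(\lambda)$ satisfies*

$$|\lambda_\ell-\lambda|\,|\beta^\top K_\ell\alpha|\le2\Gamma^2\sigma^{10}\qquad\text{for all }\ell\in[k].\tag{8}$$

*Proof.* Write $H:=H(\lambda)=\sum_\ell\omega_\ell C_\ell$. The coefficients $\omega_\ell:=\pi_\ell(w_{\ell c}-\lambda w_{\ell a})$ are fixed, and $|\omega_\ell|\le L^2$. For $\ell\in[k]$ and an item $i$ in one of the blocks, let $\partial_{\ell i}$ denote differentiation with respect to $w_{\ell i}$. Then

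$$\partial_{\ell i}H(I,J)=-\,\omega_\ell\,\frac{\mathbf 1\{i\in I\cup J\}}{w_\ell(S_{IJ})^2},\qquad \|\partial_{\ell i}^2H\|\le NL^2\le\Gamma^3.$$

Condition on all weights except $w_{\ell i}$, and apply Lemma 9 with $\kappa=\Gamma^3$, $\tau=2\sigma^{22}$ and $\gamma=\sigma^{10}$. The probability that some $\tau$-null pair of $H$ has $|\beta^\top\partial_{\ell i}H\alpha|\ge\sigma^{10}$ is at most

$$\frac{16N^2L\sqrt{2\Gamma^3\sigma^{22}}}{\rho\,\sigma^{10}}\le\Gamma^7\sigma .$$

There are at most $\Gamma^2$ pairs $(\ell,i)$. So, with probability at least $1-\Gamma^9\sigma$, every $\tau$-null pair of $H$ satisfies

$$|\beta^\top\partial_{\ell i}H\alpha|<\sigma^{10}\qquad\text{for all }\ell,i.\tag{9}$$

Each set $I\cup J$ has exactly $2q$ elements. With $z_{\ell i}:=w_{\ell i}+(w_{\ell a}+w_{\ell c})/(2q)\le2L$, we therefore have $\sum_{i\in I\cup J}z_{\ell i}=w_\ell(S_{IJ})$. This yields Euler's identity in the form

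$$(\lambda_\ell-\lambda)K_\ell=\omega_\ell C_\ell=-\sum_iz_{\ell i}\,\partial_{\ell i}H,$$

where the sum runs over the at most $n$ items in the blocks. Multiplying by $\beta^\top$ and $\alpha$ and using (9) proves (8). ∎

**Lemma 5 (Unambiguous matching).** *With probability at least $1-\delta/4$, the following hold. For all $j\ne\ell$,*

$$\Big|\frac{w_{j2}}{w_{j1}}-\frac{w_{\ell2}}{w_{\ell1}}\Big|\ge\sigma .$$

*For all $c\ge3$ and all $j,\ell,h\in[k]$ that are not all equal,*

$$\Big|\frac{w_{j2}}{w_{j1}}\cdot\frac{w_{\ell c}}{w_{\ell2}}-\frac{w_{hc}}{w_{h1}}\Big|\ge\sigma .\tag{10}$$

*Proof.* Each expression inside the absolute values is a monotone function of one random weight, with derivative at least $L^{-2}$ in modulus. Indeed, we may use $w_{j2}$ if $\ell\ne j$, and $w_{j1}$ if $\ell=j\ne h$. Hence each inequality fails with probability at most $2\sigma L^2/\rho\le2\Gamma^3\sigma$. There are at most $nk^3\le\Gamma^4$ inequalities, and $2\Gamma^7\sigma\le\delta/4$. ∎

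*Proof of Theorem 3.* Fix $(a,c)\in\mathcal P$. Since $4N\sigma^{26}\le\sigma^{25}$, Lemma 3(ii) shows that there are always at most $N$ candidates.

The candidates are computed from the draws of the first frame. The law of these draws, given all weights, does not involve the items in the blocks of the second frame. Hence the weights of those items are independent of the candidates and all other weights taken together. We may thus condition on the latter and apply Lemma 4, in the second frame, to each candidate. Over all pairs and candidates, the failure probability is at most $2nN\Gamma^9\sigma\le\delta/4$.

From now on, assume that these applications of Lemma 4 succeed and that the events of Lemmas 2 and 5 hold. This has probability at least $1-3\delta/4$, and it gives (i). Assume also (4).

*Every true ratio is found.* Each $\lambda_j$ is within $\sigma^{29}$ of a grid point, and this point passes in the first frame by Lemma 3(iii). By maximality, some candidate is within $\sigma^{29}+\sigma^{25}\le\sigma^{24}$ of $\lambda_j$. By Lemma 3(iii) with $\tau=\sigma^{22}$, this candidate belongs to $\Lambda_{ac}$.

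*Only true ratios are found.* Let $\lambda\in\Lambda_{ac}$. By Lemma 3(i) and (4), the matrix $H(\lambda)$ of the second frame has a $2\sigma^{22}$-null pair with $|\beta^\top M_a\alpha|\ge\sigma/4$. By (2), some $\ell$ satisfies $|\beta^\top K_\ell\alpha|\ge\sigma/(4k)$. Then (8) gives

$$|\lambda_\ell-\lambda|\le8\Gamma^3\sigma^9\le\sigma^8 .$$

*The matching is correct.* Two elements of $\Lambda_{12}$ that approximate the same ratio differ by at most $2\sigma^8$. Two that approximate the ratios of different types differ by more than $\sigma/2$, by Lemma 5. So $\Lambda$ has exactly $k$ elements, one within $\sigma^8$ of each $v_{j2}$.

Let $\lambda\in\Lambda$ approximate $v_{j2}$, and let $c\ge3$. For any $(\mu,\nu)\in\Lambda_{2c}\times\Lambda_{1c}$, replacing $\lambda,\mu,\nu$ by true ratios within $\sigma^8$ of them changes $\lambda\mu-\nu$ by at most $(2L+1)\sigma^8<\sigma/2$. Using approximations of the ratios of type $j$, we see that the minimum in step 4 is less than $\sigma/2$. By (10), the true ratios approximated by a minimizer must then both belong to type $j$. In particular, $|\nu-v_{jc}|\le\sigma^8$. ∎

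## Appendix B. Proofs: Parameter initialization

Let $\Omega$ be the convex set of parameters with $|\pi_j|\le2$ and $v_{ji}>0$ for all $j,i$. Every slate entering $\Phi$ contains item $1$, so $v_j(S)\ge1$ on $\Omega$. Hence all first and second partial derivatives of each coordinate of $\Phi$ are at most $4$ in modulus there. As $\Phi$ has $kn$ variables and at most $2nN^2$ coordinates,

$$\|D\Phi(\theta)-D\Phi(\theta')\|\le4kn\sqrt{2nN^2}\,\|\theta-\theta'\|\le\Gamma^4\|\theta-\theta'\|\qquad\text{for }\theta,\theta'\in\Omega.\tag{11}$$

**Lemma 6 (Well-posedness).** *If all frames are separating, then (5) holds.*

*Proof.* Let $\dot\theta=(\dot\pi,\dot v)$ be a unit vector, with the convention $\dot v_{j1}=0$. Dots denote derivatives at $\theta^*$ in this direction. Put $e:=\|D\Phi(\theta^*)\dot\theta\|+\sigma^{28}$.

Fix $j\in[k]$ and $c\ge2$. Work in the first frame of $(1,c)$, and take $\alpha,\beta$ from Definition 2 for the index $j$. In this frame $\lambda_\ell=v_{\ell c}$ and $K_\ell(I,J)=\pi_\ell/v_\ell(S_{IJ})$. Therefore

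$$\dot K_\ell=\dot\pi_\ell w_{\ell1}C_\ell-\pi_\ell w_{\ell1}^2\big(X_\ell C_\ell^{\odot2}+C_\ell^{\odot2}Y_\ell\big),$$

where $X_\ell$ and $Y_\ell$ are diagonal with entries $\dot v_\ell(I)$ and $\dot v_{\ell c}+\dot v_\ell(J)$. Note that $\|X_\ell\|+\|Y_\ell\|\le2q+1$. For $\ell\ne j$, property (A2) thus gives

$$|\beta^\top\dot K_\ell\alpha|\le2\Gamma^3\sigma^{29},\qquad|\beta^\top K_\ell\alpha|\le\Gamma\sigma^{29}.$$

The entries of $\dot M_1=\sum_\ell\dot K_\ell$ and of $\dot M_c=\sum_\ell(\dot v_{\ell c}K_\ell+v_{\ell c}\dot K_\ell)$ are coordinates of $D\Phi(\theta^*)\dot\theta$. Multiply both matrices by $\beta^\top$ and $\alpha$. In each case the terms with $\ell\ne j$ contribute at most $3\Gamma^5\sigma^{29}\le\sigma^{28}$, so

$$|\beta^\top\dot K_j\alpha|\le e,\qquad|\dot v_{jc}\,\beta^\top K_j\alpha+v_{jc}\,\beta^\top\dot K_j\alpha|\le e .$$

By (A1), $|\dot v_{jc}|\le(1+L)e/\sigma\le2\Gamma e/\sigma$. This holds for all $j$ and $c$.

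Next, the matrix $\dot K_j-(\dot\pi_j/\pi_j)K_j$ has entries $-\pi_j\dot v_j(S_{IJ})/v_j(S_{IJ})^2$. By the bound just proved, its norm is at most $N(2q+2)\cdot2\Gamma e/\sigma\le2\Gamma^3e/\sigma$. Using (A1) again,

$$\sigma|\dot\pi_j|\le\frac{|\dot\pi_j|}{\pi_j}\,|\beta^\top K_j\alpha|\le e+2\Gamma^3e/\sigma .$$

So every coordinate of $\dot\theta$ is at most $3\Gamma^3e/\sigma^2$ in modulus. As $\dot\theta$ is a unit vector with at most $\Gamma^2$ coordinates, $e\ge\sigma^2/(3\Gamma^4)\ge2\sigma^3$. It follows that $\|D\Phi(\theta^*)\dot\theta\|\ge\sigma^3$. ∎

*Proof of Proposition 1.* We have $\|\hat v-v\|\le\Gamma\sigma^8$, where all weights are stacked in one vector, and $(\pi,\hat v)\in\Omega$. The matrix $\Psi$ consists of $k$ columns of $D\Phi$. By (5) and (11),

$$s_{\min}(\Psi(v))\ge\sigma^3,\qquad\|\Psi(\hat v)-\Psi(v)\|\le\Gamma^5\sigma^8,$$

and hence $s_{\min}(\Psi(\hat v))\ge\sigma^3/2$. Since $\|\pi\|\le1$,

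$$\|\hat\pi-\pi\|=\big\|\Psi(\hat v)^{+}\big(\hat y-\Psi(\hat v)\pi\big)\big\|\le2\sigma^{-3}(\eta+\Gamma^5\sigma^8)\le\sigma^4/2 .$$

Together with $\Gamma\sigma^8\le\sigma^4/2$, this proves the claim. ∎

## Appendix C. Proof of Theorem 4

The closed ball $\mathcal B$ of radius $\sigma^4$ around $\theta^*$ lies in $\Omega$. Put $A:=D\Phi(\theta^{(0)})$. By (5) and (11), $s_{\min}(A)\ge\sigma^3/2$. In particular, $A^+A$ is the identity.

Suppose that $\theta^{(t)}\in\mathcal B$, and let $\bar A$ be the average of $D\Phi$ over the segment from $\theta^*$ to $\theta^{(t)}$. Then $\|A-\bar A\|\le2\Gamma^4\sigma^4$ by (11), and

$$\theta^{(t+1)}-\theta^*=A^+\Big[(A-\bar A)(\theta^{(t)}-\theta^*)+\hat y-\Phi(\theta^*)\Big].$$

Since $4\Gamma^4\sigma\le1/2$, we obtain

$$\|\theta^{(t+1)}-\theta^*\|\le\tfrac12\|\theta^{(t)}-\theta^*\|+2\eta/\sigma^3 .$$

As $2\eta/\sigma^3\le\sigma^4/2$, the iterates stay in $\mathcal B$ by induction. Summing the recursion gives the stated bound. ∎

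## Appendix D. Proof of Theorem 2

Set

$$T:=\big\lceil\epsilon^{-2}\sigma^{-60}\log(64nN^2/\delta)\big\rceil.\tag{12}$$

At most $8nN^2$ frequencies are used. By Hoeffding's inequality, applied conditionally on the weights, all of them are within $\epsilon\sigma^{30}$ of their means with probability at least $1-\delta/4$. On this event (4) holds and $\eta\le\epsilon\sigma^{29}$. We intersect it with the event of Theorem 3, which leaves probability at least $1-\delta$.

Theorem 3 supplies the hypotheses of Proposition 1, which in turn supplies those of Theorem 4. After $\lceil\log_2(1/\epsilon)\rceil$ steps, the iterate is therefore within

$$\epsilon\sigma^4+4\epsilon\sigma^{26}\le\epsilon\sigma^3$$

of $\theta^*$. All its coordinates are positive, because those of $\theta^*$ are at least $1/\Gamma$. The relative error of every weight is at most $L\epsilon\sigma^3\le\epsilon/4$.

For a positive vector $u$ and a probability vector $\mu$, one has $\big\|u/\|u\|_1-\mu\big\|_1\le2\|u-\mu\|_1$. Applied to the proportions, this gives $\|\tilde\pi-\pi\|_1\le2k\epsilon\sigma^3\le\epsilon/2$. Applied to $u=(\tilde v_{ji}/v_j(S))_{i\in S}$, it shows that the choice distribution of each type on each slate $S$ has $\ell_1$ error at most $\epsilon/2$. Adding the two errors gives the bound for $\tilde p$.

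Finally, the algorithm draws at most $4nN^2T$ samples and performs at most $2n(L\sigma^{-29}+1+N)$ tests. All other steps, including the $O(1+\log(1/\epsilon))$ iterations of (7), act on lists and matrices of size polynomial in $\Gamma$. The total cost is $\Gamma^{O(q)}\epsilon^{-2}$. ∎

## Appendix E. Auxiliary results

**Lemma 7.** *Let $G$ be a real rational function with numerator and denominator of degree at most $m$, and with no pole in $[1,L]$. Let $X\in[1,L]$ have density at most $1/\rho$. Then, for all $\gamma>0$,*

$$\mathbb P\big(|G(X)|<\gamma|G'(X)|\big)\le8m^2\gamma/\rho .$$

*Proof.* The event is empty if $G\equiv0$. Otherwise, $G'(x)/G(x)$ is a sum of at most $2m$ terms $\pm1/(x-z)$, one for each complex zero or pole $z$, counted with multiplicity. On the event, $X$ is thus within $2m\gamma$ of one of these points. The set of such real numbers has measure at most $8m^2\gamma$. ∎

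**Lemma 8.** *Let $A,B\in\mathbb R^{N\times N}$ and $\tau,\gamma>0$. Let $E$ be the set of $t\in\mathbb R$ for which $A-tB$ has a $\tau$-null pair with $|\beta^\top B\alpha|\ge\gamma$. Then any subset of $E$ with pairwise distances greater than $2N\tau/\gamma$ has at most $N$ elements. In particular, $E$ has measure at most $4N^2\tau/\gamma$.*

*Proof.* Suppose that $t_0,\dots,t_N\in E$ are separated in this way, with null pairs $(\alpha_i,\beta_i)$. Define the $(N+1)\times(N+1)$ matrix $Z$ by $Z_{ij}:=\beta_i^\top B\alpha_j$. Its rank is at most $N$. For $i\ne j$,

$$|t_i-t_j|\,|Z_{ij}|=\big|\beta_i^\top(A-t_jB)\alpha_j-\beta_i^\top(A-t_iB)\alpha_j\big|\le2\tau ,$$

so $|Z_{ij}|<\gamma/N$. Since $|Z_{ii}|\ge\gamma$, the matrix $Z$ is strictly diagonally dominant and hence invertible, a contradiction.

The intervals of radius $2N\tau/\gamma$ around a maximal separated subset cover $E$, which gives the bound on the measure. ∎

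**Lemma 9.** *Let $H:[1,L]\to\mathbb R^{N\times N}$ be twice continuously differentiable with $\|H''\|\le\kappa$, and let $0<\tau\le\kappa$ and $\gamma>0$. Let $E$ be the set of $t\in[1,L]$ for which $H(t)$ has a $\tau$-null pair with $|\beta^\top H'(t)\alpha|\ge\gamma$. Then $E$ has measure at most $16N^2L\sqrt{\kappa\tau}/\gamma$.*

*Proof.* The set $E$ is closed, by compactness of the sphere. We may assume $\sqrt{\kappa\tau}\le\gamma/2$, since otherwise the bound exceeds $L$. Put $h:=\sqrt{\tau/\kappa}\le1$, and cover $[1,L]$ by at most $L/h$ subintervals of length at most $h$. On a subinterval with left endpoint $t_0$,

$$\|H(t)-H(t_0)-(t-t_0)H'(t_0)\|\le\tau,\qquad\|H'(t)-H'(t_0)\|\le\gamma/2 .$$

So, for $t\in E$ in this subinterval, the matrix $H(t_0)+(t-t_0)H'(t_0)$ has a $2\tau$-null pair with $|\beta^\top H'(t_0)\alpha|\ge\gamma/2$. By Lemma 8, these $t$ have measure at most $16N^2\tau/\gamma$. Summing over the subintervals proves the claim. ∎
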